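\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\matj}{\mathcal{J}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title[Hardness of optimal control of non-autonomous SEIRS models]{Optimal control of non-autonomous mass-action SEIRS models is NP-hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 34H05, 92D30; Secondary: 68Q17, 37B55, 49M05}
\keywords{Epidemic model, time-dependent coefficients, optimal vaccination and treatment, hardness of approximation, local minimizers}

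\begin{document}

\begin{abstract}
We consider the vaccination and treatment problem of Mateus, Rebelo, Rosa, Silva and Torres, with mass-action incidence, constant total population and a fixed initial state, and we regard its time-dependent coefficients as the input of an algorithm. For coefficients bounded by one, doing nothing costs at most $O(t_f)$ times the optimum, where $t_f$ is the horizon. We prove that, unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm guarantees a factor $t_f^{1-\alpha}$ for any $\alpha>0$. Here the weight of the infectives is part of the input, and it is exponentially small in our examples. If the rates may instead be exponentially large during short pulses, then the weights, the horizon and the period can all be fixed, and it is NP-hard to distinguish an exponentially small optimal cost from one above a positive constant. The construction also gives problems with bounded coefficients, horizon polynomial in $n$, and at least $2^n$ local minimizers, each of which satisfies Pontryagin's conditions.
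\end{abstract}

\maketitle

\section{Introduction}

Vaccination and treatment schedules are often computed from a compartmental model with a handful of equations. Such a model is cheap to simulate, and it is natural to expect that it is also cheap to optimize. We show that this expectation fails, in the worst case, when the coefficients depend on time.

In~\cite{MRRST}, Mateus, Rebelo, Rosa, Silva and Torres extended a control problem of Gaff and Schaefer~\cite{GS} to SEIRS models with loss of immunity, general incidence and periodic $C^1$ coefficients of arbitrary shape. They proved that optimal controls exist, derived the optimality system from Pontryagin's principle, and solved it numerically by alternating forward and backward integrations. They also stated that the solution is unique on every horizon. Their argument restarts the short-time uniqueness proof of~\cite{FLM,GS} on successive intervals. Freddi~\cite[Remark~5.3]{Freddi} has pointed out that a restart of this kind is not justified, because the adjoint variables need not vanish at intermediate times. For related SEIR models, Cacace and Oliviero~\cite{CO} found numerically that the forward--backward iteration can stop at suboptimal controls, and they proposed to initialize it by dynamic programming. It is therefore natural to ask whether the method of~\cite{MRRST} can be improved to an efficient one that is guaranteed to be optimal, or nearly so, in the generality of that paper.

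We answer this question negatively, assuming $\mathsf{P}\neq\mathsf{NP}$, already for mass-action incidence and constant population. Suppose first that all coefficients are bounded by one and that the weight of the infectives is given in binary. Then the zero control is within a factor $O(t_f)$ of the optimum, and no polynomial-time algorithm improves the exponent of $t_f$ (Theorem~\ref{thm:sharp}). The cost of any given step control can be computed in polynomial time in this class, so the difficulty lies in the optimization. In the same class, the optimality system can have $2^n$ solutions on a horizon polynomial in $n$ (Theorem~\ref{thm:many}). If the bound on the coefficients is dropped, hardness holds with the weights, control bounds, initial state, period and horizon used in the simulations of~\cite{MRRST} (Theorem~\ref{thm:fixed}). In all our examples, the rates of transmission, progression, recovery and loss of immunity are pulses over a very small positive background.

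Hardness results are known for many control problems~\cite{BT}, for decision problems about polynomial vector fields~\cite{AMT} and for epidemics on networks~\cite{VM}. In the last two works the dimension grows with the input. It is also known that specially designed maps and differential equations of fixed dimension can simulate computations~\cite{Moore,KCG,BGP}, and that seasonally forced epidemic models can be chaotic~\cite{BRR}. Here the equations are prescribed. There are three independent state variables and one nonlinear term in the state, and only positive rates can be chosen. To our knowledge, no hardness result has been published for the optimal control of a classical epidemic model with a fixed number of compartments.

The main step is to show that the four rates can make the model carry out a polynomial computation on small deviations from a reference state. Several ideas in the proof come from elsewhere. Realizing H\'enon-like maps by rescaled compositions goes back to work such as Turaev's~\cite{Turaev}. Undoing a computation after recording its result is Bennett's device~\cite{Bennett}. Extracting a square as a second-order term, with only two registers, is in the spirit of Bringmann, Ikenmeyer and Zuiddam~\cite{BIZ}. Plaisted~\cite{Plaisted} and Perrucci and Sabia~\cite{PS} encoded NP-complete problems in univariate polynomials of high degree, and our penalty function is of the type used by Sahni~\cite{Sahni}. Steering by amplified small perturbations is the targeting principle of~\cite{SOGY}.

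Section~\ref{sec:model} sets up the control problem and its encoding. In Section~\ref{sec:letters} we obtain two explicit kinds of planar maps from pulses, and in Section~\ref{sec:program} we combine them to evaluate a polynomial that encodes the partition problem. The lower bound for bounded coefficients is proved in Section~\ref{sec:hard}, and the multiplicity result in Section~\ref{sec:many}. Section~\ref{sec:num} treats fixed weights and discusses what the results mean for numerical work.

\section{The mass-action SEIRS model and the computational problem}
\label{sec:model}

With treatment $\T$, vaccination $\V$ and $u=(\T,\V)$, the mass-action case of the problem in~\cite{MRRST} reads
\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\matj(u)=\int_0^{t_f}\left(\kappa_1 I+\kappa_2\T^2+\kappa_3\V^2\right)dt\longrightarrow\min,\\
\begin{cases}
S'=\Lambda(t)-\beta(t)SI-\mu(t)S+\eta(t)R-\V S,\\
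E'=\beta(t)SI-(\mu(t)+\eps(t))E,\\
I'=\eps(t)E-(\mu(t)+\gamma(t))I-\T I,\\
R'=\gamma(t)I-(\mu(t)+\eta(t))R+\T I+\V S,
\end{cases}\\
(S,E,I,R)(0)=X_0=(S_0,E_0,I_0,R_0).
\end{gathered}
\end{equation}
Admissible controls are measurable, with values in $[0,\tau_{\max}]\times[0,\nu_{\max}]$. We write $\matj^*$ for the optimal cost, and we call $\int(\T+\V)\,dt$ over a time interval the \emph{dose} of $u$ on that interval. Throughout, we assume the following.
\begin{enumerate}
\item[H1)] The numbers $\kappa_2,\kappa_3,\tau_{\max}>0$ and $\nu_{\max}\ge0$ are fixed rationals. The point $X_0$ is a fixed rational point of the simplex $\Delta=\{S,E,I,R\ge0:\ S+E+I+R=1\}$, with $I_0>0$.
\item[H2)] The coefficients $\Lambda,\mu,\beta,\eps,\gamma,\eta$ are positive, $C^1$ and $\omega$-periodic, where $\omega\le t_f$, and $\Lambda=\mu$. They are piecewise polynomials of degree at most four, with rational breakpoints and coefficients, listed in binary.
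\end{enumerate}
Since $\Lambda=\mu$, the state $X=(S,E,I,R)$ stays in $\Delta$. In particular, mass-action and standard incidence coincide. The coefficients are called \emph{slow} if, in addition,
\begin{enumerate}
\item[H3)] $t_f$ is a positive integer, the coefficients are listed as one polynomial on each interval $[k,k+1]\subset[0,t_f]$, their values are at most $1$, and their derivatives are at most $3$ in absolute value.
\end{enumerate}
Under H3) the input has length at least $t_f$, so a polynomial-time algorithm may spend time polynomial in the horizon.

The letter $C$ and the constants in $O(\cdot)$ and $\poly(\cdot)$ depend only on the fixed data and may change from line to line. We use the maximum norm on $\R^2$ and the $\ell^1$ norm on $\R^4$.

\begin{remark}
\label{rem:eval}
For slow coefficients, the cost of an admissible step control with rational values and breakpoints can be computed to within $2^{-j}$ in time polynomial in $j$ and the input length. Indeed, between breakpoints the equations for $X$ and $\int I\,dt$ are polynomial in the state and the local time, with bounded coefficients. Solutions that start near $\Delta$ are thus analytic and bounded on complex discs of a fixed radius. Taylor polynomials of order $k$, used with steps of at most half that radius, have local error $O(2^{-k})$, and errors grow by at most a factor $e^{O(t_f)}$.
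\end{remark}

Our reductions start from the partition problem. The bound on the $w_i$ below, and any fixed lower bound on $n$, can be arranged by appending zeros.

\begin{theorem}[See \cite{Karp}]
\label{thm:karp}
Given integers $0\le w_1,\dots,w_n\le4^n$, it is NP-complete to decide whether there is $\sigma\in\{-1,1\}^n$ with $\sum_i\sigma_iw_i=0$.
\end{theorem}

We call such a vector $\sigma$ a \emph{partition} of $w$.

\section{Realization of planar maps by pulses}
\label{sec:letters}

Let $\psi(t)=30t^2(1-t)^2$, so that $\int_0^1\psi=1$, and fix a \emph{background} $\varrho\in[0,1/16]$. A \emph{$\beta$-pulse of mass $b>0$} occupies $k=\lceil2b\rceil$ consecutive unit intervals. On these, $\beta(t)=\varrho+(b/k)\psi(t-\lfloor t\rfloor)$ and the other five coefficients equal $\varrho$. Pulses of $\eps$, $\gamma$ and $\eta$ are defined in the same way. On an \emph{idle} unit interval all six coefficients equal $\varrho$. If $\varrho>0$ and the masses are rational, then any succession of pulses and idle intervals filling $[0,t_f]$ satisfies H2) and H3), with $\omega=t_f$.

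For $\varrho=0$ and $u=0$, a $\beta$-pulse acts on $\Delta$ by
$$
\Phi^\beta_b(S,E,I,R)=\left(Se^{-bI},\,E+S(1-e^{-bI}),\,I,\,R\right).
$$
The corresponding maps $\Phi^\eps_b$, $\Phi^\gamma_b$ and $\Phi^\eta_b$ move the fraction $1-e^{-b}$ of $E$ to $I$, of $I$ to $R$, and of $R$ to $S$, respectively. For the moment we allow $b=\infty$, which gives a complete transfer. For $\Phi^\beta_\infty$ this requires $I>0$.

Four complete transfers permute the occupied compartments:
\begin{multline}
\label{eq:cycle}
(S,0,I,R)\xrightarrow{\Phi^\beta_\infty}(0,S,I,R)\xrightarrow{\Phi^\eta_\infty}(R,S,I,0)\\
\xrightarrow{\Phi^\gamma_\infty}(R,S,0,I)\xrightarrow{\Phi^\eps_\infty}(R,0,S,I).
\end{multline}
The maps $\Phi^\beta_b,\Phi^\gamma_\infty,\Phi^\eps_\infty$, applied in this order, send $(S,0,I,R)$ to the point $(Se^{-bI},0,S(1-e^{-bI}),1-S)$. Following them by~\eqref{eq:cycle}, we obtain seven pulses that act on the face $E=0$ by
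\begin{equation}
\label{eq:round}
(S,I)\longmapsto(1-S,\,Se^{-bI}).
\end{equation}

We use the coordinates
$$
Z=(p,q)=(3S-1,\,3I-1),
$$
and we put $\ell=\log2$. In these coordinates~\eqref{eq:cycle} is the linear map
$$
\Pi(p,q)=(-p-q,\,p).
$$
For $g>0$ and $|a|\le1/4$, apply~\eqref{eq:round} twice, with the masses
$$
b_1=3g/\ell,\qquad b_2=3e^{g/\ell}\log\frac{2}{1+a}.
$$
The first coordinate returns to its initial value, and substitution gives the map
\begin{equation}
\label{eq:K}
K_{g,a}(p,q)=\left(p,\ (2-p)\left(\frac{1+a}{2}\right)^{(1+p)e^{-gq/\ell}}-1\right).
\end{equation}
We call $\Pi$ and the $K_{g,a}$ \emph{letters}, regard them as maps of $\R^2$, and write $K_g=K_{g,0}$. Finally, the \emph{preparation}
$$
\Phi^\eta_\infty,\quad\Phi^\beta_\infty,\quad\Phi^\eps_\infty,\quad\Phi^\gamma_{\log3},\quad\Phi^\eta_{\log2}
$$
sends $X_0$ first to $(0,0,1,0)$ and then to $(\frac13,0,\frac13,\frac13)$, where $Z=0$.

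The next lemma returns to finite masses, positive background and nonzero controls. It is essential that the sensitivity to the control is only polynomial in the length of the pulses.

\begin{lemma}[Realization of the letters]
\label{lem:real}
There is a constant $C$ with the following property. Let $r,\bar g\ge4$, let $L\ge Cre^{3\bar g}$ be an integer, and let $0\le\varrho\le2^{-r}$. Consider the pulses of $\Pi$, or of $K_{g,a}$ with $1/4\le g\le\bar g$. Replace each infinite mass by $L$ and each finite mass by a positive rational within $2^{-r}$ of it. Let $u\ge0$ have dose $d$ during these pulses.

If they start from a state in $\Delta$ with $|p|\le1/4$, $q\ge-1/4$ and $E=E^-$, then the final value of $Z$ is within $L^C(E^-+d+2^{-r})$ of the image of $(p,q)$ under the letter. The preparation, treated in the same way, ends with $|Z|\le L^C(d+2^{-r})$. In both cases the final value of $E$ is at most $L^C2^{-r}$.
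\end{lemma}

\begin{proof}
On $\Delta$, each of the four maps $\Phi_b$ has Jacobian of norm at most $1+2b$, and its derivative with respect to $b$ has norm at most $2$. The background and the control add to the vector field a term of norm at most $10\varrho+2(\T+\V)$. Let $b(t)$ be the mass of the current pulse that remains after time $t$. The derivative of $t\mapsto\Phi_{b(t)}(X(t))$ is the Jacobian of $\Phi_{b(t)}$ applied to this extra term. All masses are at most $L$. Hence a true pulse differs from $\Phi_b$ by at most $(1+2L)(2d+20L\varrho)$.

We compare the true solution with the ideal sequence of states that starts at $(S,0,I,R+E^-)$ and uses the exact masses. Whenever $\Phi^\beta_\infty$ is applied in this sequence, we have $I\ge e^{-3\bar g}/C$. Indeed, initially $1/4\le S\le5/12$ and $I\ge1/4$, which settles the case of $\Pi$. For $K_{g,a}$ the two relevant values are $S(1-e^{-b_1I})$ and $(1-S)(1-\exp(-b_2Se^{-b_1I}))$, and we have $b_1I\ge1/4$ and $b_2Se^{-b_1I}\ge e^{-2g/\ell}/4\ge e^{-3\bar g}/4$.

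Consequently, at each ideal state, the change of mass alters the image by at most $2\cdot2^{-r}$. If $e_i$ is the distance between the true and the ideal state after $i$ pulses, then $e_0=2E^-$ and
$$
e_i\le(1+2L)(e_{i-1}+2d+20L\varrho)+2\cdot2^{-r}.
$$
There are at most $14$ pulses, and the estimate for $Z$ follows. The preparation is handled in the same way, with $I=I_0$ at its $\beta$-pulse.

After the last $\eps$-pulse we have $E\le e^{-L}+2L\varrho$, whatever the control. This pulse ends each letter. In the preparation it is followed by a bounded time during which $E'\le\varrho$.
\end{proof}

\section{Construction of a test for partitions}
\label{sec:program}

A \emph{word} is a finite sequence of letters. In this section $1/4\le g\le4$. All the parameters $g$ and $a$ that we use are rational multiples of finitely many fixed numbers in $\mathbb{Q}(\ell)$, so the masses can be computed to any precision in polynomial time. A \emph{$\zeta$-orbit} of a word is a sequence $Z_i=(p_i,q_i)$ in which $Z_i$ is within $\zeta$ of the image of $Z_{i-1}$ under the $i$th letter. Let $\mathcal Q=[-1/4,1/4]^2$.

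By~\eqref{eq:K}, on $\mathcal Q$ the second component of $K_{g,a}$ is
\begin{equation}
\label{eq:lin}
a-c_*p+gq+O(p^2+q^2+a^2),\qquad c_*=\tfrac12+\ell=1.193\ldots,
\end{equation}
and that of $K_g$ is
\begin{equation}
\label{eq:quad}
gq-\chi g^2q^2+O(|q|^3+|p|),\qquad\chi=\tfrac12\left(\tfrac1\ell-1\right)=0.221\ldots.
\end{equation}
For $m\ge3$ we define
$$
\delta_m=\frac{1}{3\chi(2^m-1)},\qquad\text{so that}\qquad2^{-m}\le\delta_m\le2^{1-m}.
$$
Our only nonlinear operation is to magnify $q$ and then shrink it back.

\begin{lemma}[Amplification]
\label{lem:amp}
There is $c_0>0$ with the following property. Consider a $\zeta$-orbit of $m$ letters $K_2$, possibly followed by $m$ letters $K_{1/2}$. Put $\xi=|p_0|+2m\zeta$, and suppose that $2^m(|q_0|+\xi)\le c_0$. Then the orbit stays in $\mathcal Q$, $|p_i-p_0|\le2m\zeta$, and
\begin{equation}
\label{eq:amp}
|2^{-m}q_m-q_0|\le\tfrac12|q_0|+C\xi.
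\end{equation}
If the letters $K_{1/2}$ are present, then
\begin{equation}
\label{eq:bend}
q_{2m}=q_0-q_0^2/\delta_m+O\left(4^m|q_0|^3+\xi\right).
\end{equation}
\end{lemma}

\begin{proof}
The letters preserve $p$, which gives the bound on $p_i$. Let $\Gamma_i$ be the product of the first $i$ values of $g$, and let $v_i=q_i/\Gamma_i$. Summing over $1\le i\le2m$, we have
$$
\sum\Gamma_i=3(2^m-1),\qquad\sum\Gamma_i^2\le2\cdot4^m,\qquad\sum\Gamma_i^{-1}\le3.
$$
If $Z_{i-1}\in\mathcal Q$, then~\eqref{eq:quad} gives
\begin{equation}
\label{eq:v}
v_i-v_{i-1}=-\chi\Gamma_iv_{i-1}^2+O\left(\Gamma_i^2|v_{i-1}|^3+\xi/\Gamma_i\right).
\end{equation}
Put $z=|q_0|+\xi$. Suppose that $|v_0|,\dots,|v_{i-1}|\le Bz$, where $B\ge1$ and $Bc_0\le1/4$. Then $Z_0,\dots,Z_{i-1}\in\mathcal Q$, the cubic terms in~\eqref{eq:v} are bounded by a constant times the quadratic ones, and
\begin{equation}
\label{eq:v2}
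|v_i-q_0|\le C_1(2^mB^2z^2+\xi)
\end{equation}
with $C_1$ independent of $B$. Take $B=C_1+2$, and take $c_0$ so small that also $C_1B^2c_0\le1/2$. Then $|v_i-q_0|\le z/2+C_1\xi$, and so $|v_i|\le Bz$. This closes the induction and proves~\eqref{eq:amp}.

By~\eqref{eq:v2}, $v_i^2=q_0^2+O(2^mz^3+z\xi)$. We substitute this in~\eqref{eq:v}, sum over $i$ and use $2^mz\le c_0$ to obtain~\eqref{eq:bend}.
\end{proof}

We now view $Z/\delta_m=(x,y)$ as a pair of registers. The families below are indexed by binary strings. In an index, iteration counts and the exponents $s$ in bounds such as $2^s$ are written in unary.

\begin{definition}
A family of maps $F\colon\Omega\to\R^2$, with $\Omega\subset\R^2$, is \emph{programmable} if there are a constant $C$ and an algorithm as follows. Given an index of length $s$ and integers $j\ge1$ and $m\ge C(s+j)^C$, the algorithm outputs a word in time $\poly(m)$. For each $Y\in\Omega$, every $\delta_m^2$-orbit of this word that starts at $\delta_mY$ stays in $\mathcal Q$ and ends within $2^{-j}\delta_m$ of $\delta_mF(Y)$. We call $2^{-j}$ the \emph{tolerance}.
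\end{definition}

\begin{remark}
\label{rem:comp}
Let $F=F_k\circ\dots\circ F_1$, where the factors belong to finitely many programmable families and their list is computable in time $\poly(s)$. Suppose that, along every exact orbit from the domain of $F$, each $F_i$ is defined and $2^{\poly(s)}$-Lipschitz on the $1/2$-neighbourhood of its argument. Then $F$ is programmable. Indeed, concatenate the words for the $F_i$, with a common $m$ and a common tolerance $2^{-j'}$. By induction, the accumulated error is at most $k2^{k\poly(s)}2^{-j'}$, so $j'=j+\poly(s)$ is enough.
\end{remark}

Although every pulse moves individuals in one direction only, the linear parts of the letters generate inverses. Put
$$
A=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad W=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

\begin{lemma}[Affine maps]
\label{lem:affine}
The maps $A^{\pm1}$, the powers of $W$, the maps $\diag(2^{k},2^{k'})$ with integers $|k|,|k'|\le s$, and the translations by rational vectors of norm at most $2^s$ are programmable on $[-2^s,2^s]^2$.
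\end{lemma}

\begin{proof}
Let $\mathcal G$ be the semigroup generated by the derivatives at $0$ of $\Pi$ and of the $K_g$ with $1/4\le g\le4$. By~\eqref{eq:lin}, the derivative of $K_{g'}\circ K_g$ is
$$
\begin{pmatrix}1&0\\-c_*(1+g')&gg'\end{pmatrix}.
$$
Take $g'=2/c_*-1=0.676\ldots$ and $g=e/g'$, with $e\in\{1/2,1,2\}$. This shows that $A^{-2}\diag(1,e)\in\mathcal G$. Taking $g'=3/c_*-1=1.514\ldots$ and $g=1/g'$ shows that $A^{-3}\in\mathcal G$. The matrix
$$
\Pi A^{-2}=\begin{pmatrix}1&-1\\1&0\end{pmatrix}
$$
has order six, so $A^2=(\Pi A^{-2})^5\Pi\in\mathcal G$. Hence $\mathcal G$ contains $A^{\pm1}$, $\diag(1,2^{\pm1})$ and $W=\Pi A^{-1}$. Conjugating by $W$, we see that it also contains $\diag(2^{\pm1},1)$.

To translate $y$ by $v$, use the word for $A^2$ followed by the two letters for $A^{-2}$, and set $a=\delta_mv$ in the last letter. To translate $x$, conjugate by $W$.

Each map in the statement is thus represented, to first order, by a word of length $O(s)$. The first-order orbit is bounded by $2^{O(s)}\delta_m$. By~\eqref{eq:lin} and induction, a $\delta_m^2$-orbit deviates from it by at most $2^{O(s)}\delta_m^2$, provided that $m\ge C(s+j)$. For $C$ large, the orbit stays in $\mathcal Q$ and this deviation is at most $2^{-j}\delta_m$.
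\end{proof}

For a function $D$, let $\Sigma_D(x,y)=(x,y+D(x))$. A family of functions $D$ is \emph{addable} on $[-\bar x,\bar x]$ if $\Sigma_D$ and $\Sigma_{-D}$ are programmable on $[-\bar x,\bar x]\times[-2^s,2^s]$, where $s$ is arbitrary and is appended to the index.

\begin{lemma}[Squares]
\label{lem:square}
Let $D$ be addable on $[-\bar x-\frac12,\bar x+\frac12]$. Suppose that $\bar x$, and $|D|$ and $|D'|$ on this interval, are at most $2^{\poly(s)}$, where $s$ is the length of the index. Then $D^2$ is addable on $[-\bar x,\bar x]$.
\end{lemma}

\begin{proof}
Let $B=2^{\poly(s)}\ge1$ bound $|x|$, $|y|$, $|D|$ and $|D'|$. Let $\lambda$ be a power of two comparable to $2^{-j}/(CB^3)$, with $C$ large. We run every programmable map in this proof with tolerance $\lambda^6$, and we require $m\delta_m\le\lambda^6$. These are polynomial lower bounds on $m$.

First apply
\begin{equation}
\label{eq:chain}
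(x,y)\mapsto(x,\lambda y)\mapsto(x,D(x)+\lambda y)\mapsto(\lambda^3x,\ \lambda D(x)+\lambda^2y).
\end{equation}
The actual registers $(x',y')$ are within $O(\lambda^6)$ of the last point. Next apply the $2m$ letters of Lemma~\ref{lem:amp}. Its hypothesis holds because $\lambda B$ is small. By~\eqref{eq:bend}, the registers become
\begin{multline*}
\left(x'+O(m\delta_m),\ y'-y'^2+O(|y'|^3+|x'|+m\delta_m)\right)\\
=\left(\lambda^3x+O(\lambda^6),\ \lambda D(x)+\lambda^2\left(y-D(x)^2\right)+O(\lambda^3B^3)\right).
\end{multline*}
Now apply the inverses of the three maps in~\eqref{eq:chain}, in reverse order. The result is
$$
\left(x+O(\lambda^3),\ y-D(x)^2+O(\lambda B^3)\right),
$$
which is within $2^{-j}$ of $\Sigma_{-D^2}(x,y)$. To obtain $\Sigma_{D^2}$, insert the map $W^2=-\mathrm{Id}$ before and after the $2m$ letters. This changes $y'-y'^2$ into $y'+y'^2$.
\end{proof}

Each use of Lemma~\ref{lem:square} at least doubles the length of the word, so repeating it does not give polynomials of exponential degree in polynomial time. We obtain these by running a H\'enon map forward and then backward. Let $f(x)=x^2-2$, and let $f^k$ denote its $k$th iterate.

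\begin{lemma}[Chebyshev polynomials]
\label{lem:cheb}
The functions $c\,(f^k)'$, with $c$ rational and $k\ge1$, are addable on $[-2,2]$.
\end{lemma}

\begin{proof}
The function $D(x)=x$ is addable on $[-2^s,2^s]$, because $\Sigma_{\pm D}=A^{\pm1}$. By Lemma~\ref{lem:square}, so is $x^2$. For $\lambda$ a negative power of two, the map
$$
H=W\circ\Sigma_{-f}\circ\diag(1,\lambda),\qquad H(x,y)=(f(x)-\lambda y,\ x),
$$
and its inverse are therefore programmable on the squares $[-2^s,2^s]^2$. Let $F$ be the map obtained by applying $H^k$, adding $c\lambda^k$ to the second register, and applying $H^{-k}$.

Let $|x|\le2$, let $B\ge3$ bound $|y|$ and $|c|$, and suppose that $8^kB\lambda\le1$. The forward orbit consists of the points $(x_i,x_{i-1})$, where $x_{-1}=y$, $x_0=x$ and $x_{i+1}=f(x_i)-\lambda x_{i-1}$. Since $f$ maps $[-2,2]$ to itself, induction gives
$$
|x_i-f^i(x)|\le6^iB\lambda\le1,\qquad|x_i|\le3\qquad(0\le i\le k).
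$$
The backward orbit satisfies the same recurrence. Write its terms as $x_i+\lambda^{i+1}e_i$. Then $e_k=0$, $e_{k-1}=c$, and subtracting the two recurrences gives
$$
e_{i-1}=2x_ie_i+\lambda^{i+1}e_i^2-\lambda e_{i+1}\qquad(0\le i\le k-1).
$$
By downward induction, $|e_i|\le8^{k-1-i}B$. Hence $e_{i-1}=2f^i(x)e_i+O(64^kB^2\lambda)$, and so
$$
e_{-1}=c\prod_{i=0}^{k-1}2f^i(x)+O(256^kB^2\lambda)=c\,(f^k)'(x)+O(256^kB^2\lambda).
$$
We have $F(x,y)=(x+\lambda e_0,\ y+e_{-1})$. Thus $F$ is within $2^{-j-1}$ of the required map for some $\lambda$ with $\log(1/\lambda)=O(k+j+\log B)$. All intermediate points are bounded by $2^{O(k)}B$, and near them $H^{\pm1}$ is $2^{O(k)}B/\lambda$-Lipschitz. By Remark~\ref{rem:comp}, we can program $F$ with tolerance $2^{-j-1}$.
\end{proof}

Let $w$ be as in Theorem~\ref{thm:karp}, and put $M=2^{6n}$. Define
$$
U_i=M^{-i}\,(f^{6ni})',\qquad G=\Bigl(\sum_{i=1}^nw_iU_i\Bigr)^2+4^n\sum_{i=1}^n\left(1-U_i^2\right).
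$$
Differentiating the identity $f^k(2\cos\theta)=2\cos(2^k\theta)$, we get
\begin{equation}
\label{eq:U}
U_i(2\cos\theta)=\frac{\sin(M^i\theta)}{\sin\theta}.
\end{equation}

\begin{lemma}[The test]
\label{lem:test}
The maps $\Theta(x,y)=\left(y,\ G(y)-\frac14-x\right)$, indexed by $w$, are programmable on $[-4^{-n},4^{-n}]^2$. Moreover, the following holds for large $n$.
\begin{enumerate}
\item[a)] If $|x|\le4^{-n}$ and $G(x)\le1/2$, then the numbers $U_i(x)$ are nonzero and their signs form a partition of $w$.
\item[b)] For each partition $\sigma$ of $w$ there is $x_\sigma\in[-10/M,-3/M]$ such that $\sigma_iU_i(x_\sigma)>0$ for all $i$ and $|G(x_\sigma)|\le1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cheb} and Remark~\ref{rem:comp}, the functions $2^nU_i$ and $\sum w_iU_i$ are addable on $[-3/2,3/2]$. By the chain rule, they and their derivatives are bounded there by $2^{\poly(n)}$. By Lemma~\ref{lem:square}, their squares are addable on $[-1,1]$. The map $\Theta$ is the composition of $W^{-1}$, of $n+1$ additions or subtractions of these squares, and of a translation. It is programmable by Remark~\ref{rem:comp}.

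a) Put $G_1=\sum w_iU_i(x)$ and $G_2=4^n\sum|1-U_i(x)^2|$. By~\eqref{eq:U}, we have $U_i(x)^2\le(1-x^2/4)^{-1}\le1+x^2$. Hence
$$
G_1^2+G_2\le G(x)+2n4^nx^2\le5/8.
$$
In particular, no $U_i(x)$ vanishes. If $\sigma_i$ is its sign, then $|U_i(x)-\sigma_i|\le|1-U_i(x)^2|$, and so
$$
\Bigl|\sum\sigma_iw_i\Bigr|\le|G_1|+G_2\le\tfrac14+G_1^2+G_2<1.
$$
The left-hand side is an integer, so it is zero.

b) Let $a_i=1/4$ if $\sigma_i=1$, and $a_i=3/4$ otherwise. Put $\theta=\pi/2+2\pi\sum_ia_iM^{-i}$ and $x_\sigma=2\cos\theta$. We have $\pi/(2M)\le\theta-\pi/2\le3\pi/(2M-2)$, so $x_\sigma$ lies in the stated interval. Moreover, $M^i\theta=2\pi a_i+O(1/M)$ modulo $2\pi$. By~\eqref{eq:U}, $U_i(x_\sigma)=\sigma_i+O(M^{-2})$, and therefore $G(x_\sigma)=O(n4^nM^{-2})$.
\end{proof}

\section{Hardness of the optimal control problem}
\label{sec:hard}

We now assemble the coefficients. The argument has four steps.
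\begin{enumerate}
\item After the preparation, a very small treatment lowers $q$. A string of letters $K_2$ magnifies this change into a number $x$, which the controller is in effect free to choose.
\item The word for $\Theta$ makes $q$ negative if $x=x_\sigma$ for a partition $\sigma$. It makes $q$ positive if the signs of the $U_i(x)$ do not form a partition.
\item Further amplification turns a negative value into near extinction of the disease, and a positive value into prevalence at least $1/4$.
\item A control large enough to disturb the test is more expensive than the infection it could prevent.
\end{enumerate}
The first three steps are contained in the next proposition, which does not involve the cost.

\begin{proposition}[The reduction]
\label{prop:core}
For large $n$, one can compute from $w$, in polynomial time, integers $m,h,L,t_1,t_*$ and a succession of $h$ pulses and one idle interval filling $[0,t_*]$. The masses are rational and at most $L$, and
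$$
6n\le m\le h\le t_*,\qquad t_1\le t_*,\qquad L,t_*\le\poly(n).
$$
Put
$$
r=n^2h,\qquad d_0=2^{-3m},\qquad x(u)=(3I(t_1)-1)/\delta_m.
$$
For every background $0\le\varrho\le2^{-r}$, the following holds.
\begin{enumerate}
\item[a)] If $u\ge0$ has dose at most $2^nd_0$ on $[0,t_*]$ and $I(t_*)<1/4$, then the numbers $U_i(x(u))$ are nonzero and their signs form a partition of $w$.
\item[b)] For each partition $\sigma$ of $w$ there is $\tau\in[0,d_0]$ such that the control $u$ with $\V=0$, $\T=\tau$ on the idle interval and $\T=0$ elsewhere satisfies $x(u)=x_\sigma$ and $E(t_*)+I(t_*)\le2^{-r/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $m=\poly(n)$, with $m\ge6n$, large enough to program $\Theta$ with tolerance $2^{-n}$. Write $\delta=\delta_m$. Let $m_1=2m-6n+7$. Fix an integer constant $m_2\ge1$ with $2^{1-m_2}\le c_0$, and put $c_1=2^{-m_2}/32$. We use, in this order:
\begin{enumerate}
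\item[(i)] the preparation and one idle interval;
\item[(ii)] $m_1$ letters $K_2$, which end at time $t_1$;
\item[(iii)] the word for $\Theta$;
\item[(iv)] $m-m_2$ letters $K_2$;
\item[(v)] one letter $K_{\bar g}$.
\end{enumerate}
The number $h$ of pulses does not depend on $\bar g$ or on the masses. Thus $h$ and $r$ are already determined, and they are polynomial in $n$. We set $\bar g=\lceil c_1^{-1}\log_2(2r)\rceil$ and realize the pulses as in Lemma~\ref{lem:real}, with $L$ of order $re^{3\bar g}=\poly(n)$. Then $t_*\le2Lh+1$. All inequalities below hold for large $n$.

\emph{Errors.} Let $u\ge0$ have dose at most $2^nd_0$. Since $L^C=\poly(n)$, Lemma~\ref{lem:real} shows that $|Z|\le\zeta$ at the end of (i), where
$$
\zeta=4^nd_0\le\delta^2.
$$
It also shows that every letter that starts with $|p|\le1/4$ and $q\ge-1/4$ is executed with error at most $\zeta$. If the control vanishes during the letter, the error and the final value of $E$ are at most $\zeta_0=2^{n-r}$. The conditions on $p$ and $q$ are verified inductively along the way. For this, note that an initial segment of a $\zeta$-orbit can be completed by exact steps, so our statements that orbits stay in $\mathcal Q$ apply to initial segments.

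\emph{Stages (ii) and (iii).} We have $2^{m_1}d_0=128\cdot2^{-m}/M$. By Lemma~\ref{lem:amp}, at time $t_1$,
$$
|q|\le Cm2^{m_1}\zeta\le Cm16^{-n}\delta\le4^{-n}\delta,\qquad|p|\le Cm\zeta\le4^{-n}\delta.
$$
Thus $Z/\delta$ lies in the domain of $\Theta$, and its second coordinate is $x(u)$. At the end of (iii),
\begin{equation}
\label{eq:after}
|p|\le2^{1-n}\delta,\qquad\left|q/\delta-G(x(u))+\tfrac14\right|\le2^{1-n}.
\end{equation}
The remaining letters preserve $p$, so $|p|\le2^{2-n}\delta$ from then on.

\emph{Proof of a).} By Lemma~\ref{lem:test}~a), it suffices to show that $G(x(u))>1/2$ implies $I(t_*)\ge1/4$. In this case~\eqref{eq:after} gives $q\ge\delta/5$. The second component of $K_2$ is increasing in $q$. At $q=\delta/5$ it equals $2\delta/5+O(2^{-n}\delta)$, which exceeds $\delta/5+\zeta$. Hence $q\ge\delta/5$ throughout (iv). By~\eqref{eq:K}, the last letter then gives
$$
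3I(t_*)\ge(2-p)2^{-(1+p)}-\zeta\ge3/4.
$$

\emph{Proof of b).} For the controls in b), stage (i) ends with $p=O(\zeta_0)$ and $q=e^{-\tau}-1+O(\zeta_0)$, and all later errors are at most $\zeta_0$. Since $r\ge n^2m$, we have $m\zeta_0=o(d_0)$. Also $64/M\le2^{m_1}d_0/\delta\le128/M$. Therefore~\eqref{eq:amp} gives $|x(u)|\le1/M$ for $\tau=0$, and $x(u)\le-16/M$ for $\tau=d_0$. The number $x(u)$ depends continuously on $\tau$, so $x(u)=x_\sigma$ for some $\tau\in[0,d_0]$.

For this $\tau$, \eqref{eq:after} and Lemma~\ref{lem:test}~b) give $-\delta/2\le q\le-\delta/8$ at the start of (iv). Lemma~\ref{lem:amp} applies with $\xi=O(2^{-n}\delta)$, because $2^{m-m_2}\delta\le c_0$. At the end of (iv) we thus have
$$
-\tfrac14\le q\le-2^{m-m_2}\delta/32\le-c_1.
$$
Then $e^{-\bar gq/\ell}\ge2r$, and~\eqref{eq:K} gives $3I(t_*)\le3\cdot2^{-r}+\zeta_0$. Together with $E(t_*)\le\zeta_0$, this proves b).
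\end{proof}

\begin{theorem}[Sharp approximation exponent for the optimal control problem \eqref{P}]
\label{thm:sharp}
Assume H1), and let the input consist of slow coefficients and of a rational weight $\kappa_1>0$ written in binary.
\begin{enumerate}
\item[a)] The zero control satisfies $\matj(0)\le I_0^{-1}e^{2+\tau_{\max}}\,t_f\,\matj^*$.
\item[b)] Let $0<\alpha<1$. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm returns, for every input, a number in $[\matj^*,\,t_f^{1-\alpha}\matj^*]$. The same holds for algorithms that return an admissible rational step control $u$ with $\matj(u)\le t_f^{1-\alpha}\matj^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Since $I\le1$, we have $\matj(0)\le\kappa_1t_f$. For every control, $I'\ge-(2+\tau_{\max})I$. Integrating over $[0,1]$ gives $\matj^*\ge\kappa_1I_0e^{-2-\tau_{\max}}$.

b) Take the pulses of Proposition~\ref{prop:core}, put
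$$
\varrho=2^{-r},\qquad\kappa_1=d_0^2,\qquad t_f=t_*^{\lceil2/\alpha\rceil},
$$
and let all intervals after $t_*$ be idle. For fixed $\alpha$, this input is computed in polynomial time. We take $n$ large in terms of $\alpha$.

Suppose that $\sigma$ is a partition. The control $u$ of Proposition~\ref{prop:core}~b) is admissible. After $t_*$ we have $I'\le\varrho$, and so $I\le2^{-r/2}+\varrho t_f\le1/t_f$. Hence
\begin{equation}
\label{eq:yes}
\matj(u)\le d_0^2(t_*+1+\kappa_2)\le2d_0^2t_*.
\end{equation}

Conversely, we claim that, for every admissible control $u$,
\begin{equation}
\label{eq:no}
\matj(u)\le\frac{d_0^2t_f}{8}\quad\Longrightarrow\quad
\begin{array}{l}\text{the $U_i(x(u))$ are nonzero and}\\ \text{their signs form a partition of $w$.}\end{array}
\end{equation}
Indeed, by the Cauchy--Schwarz inequality, the dose $d$ of such a control on $[0,t_f]$ satisfies
$$
d^2\le2t_f\int_0^{t_f}(\T^2+\V^2)\,dt\le\frac{t_f^2d_0^2}{4\min\{\kappa_2,\kappa_3\}}\le4^nd_0^2.
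$$
If $I(t_*)\ge1/4$, then $I\ge\frac14e^{-2\varrho t_f-d}\ge1/5$ on $[t_*,t_f]$. This would give $\matj(u)\ge d_0^2(t_f-t_*)/5>d_0^2t_f/8$. Therefore $I(t_*)<1/4$, and~\eqref{eq:no} follows from Proposition~\ref{prop:core}~a).

If $w$ has no partition, then $\matj^*\ge d_0^2t_f/8$ by~\eqref{eq:no}. If it has one, then~\eqref{eq:yes} and $t_f^\alpha\ge t_*^2$ give
$$
t_f^{1-\alpha}\matj^*\le2d_0^2t_f/t_*\le d_0^2t_f/16.
$$
A number in $[\matj^*,t_f^{1-\alpha}\matj^*]$ therefore decides whether $w$ has a partition. So does a step control with cost in this interval, because by Remark~\ref{rem:eval} its cost can be computed to within $d_0^2$ in polynomial time. The result follows from Theorem~\ref{thm:karp}.
\end{proof}

\section{Multiplicity of solutions of the optimality system}
\label{sec:many}

The optimality system of~\cite[Theorem~4.1]{MRRST} consists of the state equations, the adjoint equations for multipliers $\lambda_1,\dots,\lambda_4$ that vanish at $t_f$, and the formulas
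\begin{equation}
\label{eq:pmp}
\begin{aligned}
\T&=\min\left\{\max\left\{0,\frac{(\lambda_3-\lambda_4)I}{2\kappa_2}\right\},\tau_{\max}\right\},\\
\V&=\min\left\{\max\left\{0,\frac{(\lambda_1-\lambda_4)S}{2\kappa_3}\right\},\nu_{\max}\right\}.
\end{aligned}
\end{equation}
The next result does not depend on any assumption from complexity theory.

\begin{theorem}[Many local minimizers for the optimal control problem \eqref{P}]
\label{thm:many}
Assume H1). For every large $n$ there are slow coefficients, with $t_f\le\poly(n)$, and a weight $\kappa_1>0$ for which \eqref{P} has at least $2^n$ distinct local minimizers in $L^2$. Each of them solves the optimality system.
\end{theorem}

\begin{proof}
Use the input from the proof of Theorem~\ref{thm:sharp}~b), with $\alpha=1/2$ and $w=0$. Every $\sigma\in\{-1,1\}^n$ is then a partition.

The set of admissible controls is compact and metrizable in the weak topology of $L^2$. The trajectories are uniformly Lipschitz and the equations are affine in $u$. By the Arzel\`a--Ascoli theorem and uniqueness for the state equations, weak convergence of controls implies uniform convergence of states. Thus $x(u)$ is weakly continuous and $\matj$ is weakly lower semicontinuous. The sets
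$$
\mathcal K_\sigma=\left\{u:\ \matj(u)\le d_0^2t_f/8,\ \ \sigma_iU_i(x(u))\ge0\text{ for all }i\right\}
$$
are therefore weakly compact. They are nonempty by~\eqref{eq:yes} and Lemma~\ref{lem:test}~b). By~\eqref{eq:no}, the sign inequalities are strict on $\mathcal K_\sigma$, so these sets are pairwise disjoint.

Let $u_\sigma$ minimize $\matj$ on $\mathcal K_\sigma$. Consider the relatively open set of admissible controls with $\sigma_iU_i(x(u))>0$ for all $i$. It contains $\mathcal K_\sigma$, and its other elements have cost above $d_0^2t_f/8$. Hence $u_\sigma$ minimizes $\matj$ on this set and is a local minimizer. The gradient of $\matj$ is
$$
\left(2\kappa_2\T-(\lambda_3-\lambda_4)I,\ \ 2\kappa_3\V-(\lambda_1-\lambda_4)S\right),
$$
and the first-order condition on the convex admissible set is~\eqref{eq:pmp}.
\end{proof}

\begin{remark}
The proof of~\cite[Theorem~5.1]{MRRST} uses optimality only through the optimality system. Theorem~\ref{thm:many} shows that no such argument can work on all horizons. We do not claim that the $2^n$ local minimizers have equal costs.
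\end{remark}

\section{Consequences for numerical simulations}
\label{sec:num}

In the proof of Theorem~\ref{thm:sharp}, the weight $\kappa_1$ is exponentially small and the period equals the horizon. Both features can be exchanged for pulses that are short and high.

\begin{theorem}[Hardness of the optimal control problem \eqref{P} with fixed weights, period and horizon]
\label{thm:fixed}
Assume H1), fix rationals $\kappa_1>0$ and $0<\omega\le t_f$, and put $c=\kappa_1\omega e^{-\tau_{\max}\omega}/5$. Given coefficients satisfying H2), and an integer $n$ in unary with $2^{-n}<c$, it is NP-hard to distinguish the case $\matj^*\le2^{-n}$ from the case $\matj^*\ge c$. This remains true when the integrals of the coefficients over $[0,t_f]$ are at most $\poly(n)$.
\end{theorem}

\begin{proof}
Take the pulses of Proposition~\ref{prop:core}, and let $\lambda=d_0/\tau_{\max}$ and $\varrho=2^{-r}$. Compress the pulses into $[0,\lambda t_*]$, dividing their heights above the background by $\lambda$ and keeping the background equal to $\varrho$. For large $n$ we have $\lambda t_*<\omega$. Let all coefficients equal $\varrho$ on $[\lambda t_*,\omega]$, and extend them periodically. The masses are unchanged, so the integrals are polynomial in $n$.

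In the time variable $t/\lambda$, the system on $[0,t_*]$ is that of Proposition~\ref{prop:core}, with background $\lambda\varrho\le2^{-r}$ and control $\lambda u$. For every admissible $u$, its dose is at most $\lambda t_*(\tau_{\max}+\nu_{\max})\le2^nd_0$.

If $w$ has no partition, then $I(\lambda t_*)\ge1/4$ for every admissible control. On $[\lambda t_*,\omega]$ we have $I'\ge-(2\varrho+\tau_{\max})I$. For large $n$, it follows that
$$
\matj^*\ge\tfrac14\kappa_1(\omega-\lambda t_*)e^{-(2\varrho+\tau_{\max})\omega}\ge c.
$$

If $w$ has a partition, take $\tau$ from Proposition~\ref{prop:core}~b). Treat at the rate $\tau/\lambda\le\tau_{\max}$ during the compressed idle interval of the first period, and use no control at other times. We must check that the pulses of later periods do not revive the disease. Let $Y(t)=E(t)+I(t)+\varrho(2t_f-t)$. Then
$$
Y(\lambda t_*)\le2^{1-r/2},\qquad Y'\le(\beta-\varrho)I.
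$$
Outside the $\beta$-pulses, $Y$ does not increase. During a $\beta$-pulse that starts at $t_0$ we have $I'\le\varrho$, hence $I\le Y(t_0)$, and so $Y\le(1+L)Y(t_0)$. There are at most $h\lceil t_f/\omega\rceil$ pulses. For large $n$ and $t\ge\lambda t_*$, we obtain
$$
I(t)\le(1+L)^{h\lceil t_f/\omega\rceil}\,2^{1-n^2h/2}\le4^{-n}.
$$
Thus $\matj^*\le\kappa_1(\lambda t_*+4^{-n}t_f)+\kappa_2\tau_{\max}^2\lambda\le2^{-n}$. The result follows from Theorem~\ref{thm:karp}.
\end{proof}

Theorem~\ref{thm:fixed} applies to the values in Table~\ref{tab}, which are those of the simulations in~\cite{MRRST}. For them $c=e^{-0.1}/5>1/6$. Hence, when the periodic rates are the input, it is NP-hard to compute the optimal cost even with absolute error $0.05$.

\begin{table}[ht]
\centering
\caption{Fixed data from \cite{MRRST} to which Theorem~\ref{thm:fixed} applies.}
\label{tab}
\begin{tabular}{lll}
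\toprule
Symbol & Meaning & Value\\
\midrule
$X_0$ & initial state & $(0.98,\,0,\,0.01,\,0.01)$\\
$(\kappa_1,\kappa_2,\kappa_3)$ & weights & $(1,\,0.01,\,0.01)$\\
$(\tau_{\max},\nu_{\max})$ & control bounds & $(0.1,\,0.4)$\\
$\omega$ & period & $1$\\
$t_f$ & horizon & $25$\\
\bottomrule
\end{tabular}
\end{table}

These are worst-case results. Our examples depend on exponentially small changes of the state, and they are not meant to describe a real disease. They do not show that the controls computed in~\cite{MRRST} for sinusoidal forcing are suboptimal. They show that, unless $\mathsf{P}=\mathsf{NP}$, a polynomial-time guarantee of near-optimality needs hypotheses beyond those of~\cite{MRRST}, whatever the numerical method. We do not know whether hardness persists when only $\beta$ and $\Lambda$ depend on time, or when the coefficients are slow and all three weights are fixed.

\begin{thebibliography}{99}

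\bibitem{AMT} A. A. Ahmadi, A. Majumdar and R. Tedrake, Complexity of ten decision problems in continuous time dynamical systems, \emph{Proc. American Control Conference}, 2013. arXiv:1210.7420.

\bibitem{BRR} P. G. Barrientos, J. A. Rodr\'iguez and A. Ruiz-Herrera, Chaotic dynamics in the seasonally forced SIR epidemic model, \emph{J. Math. Biol.}, \textbf{75} (2017), 1655--1668.

\bibitem{Bennett} C. H. Bennett, Logical reversibility of computation, \emph{IBM J. Res. Develop.}, \textbf{17} (1973), 525--532.

\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, A survey of computational complexity results in systems and control, \emph{Automatica}, \textbf{36} (2000), 1249--1274.

\bibitem{BGP} O. Bournez, D. S. Gra\c{c}a and A. Pouly, Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length, \emph{J. ACM}, \textbf{64} (2017). arXiv:1609.08059.

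\bibitem{BIZ} K. Bringmann, C. Ikenmeyer and J. Zuiddam, On algebraic branching programs of small width, \emph{J. ACM}, \textbf{65} (2018). arXiv:1702.05328.

\bibitem{CO} S. Cacace and A. Oliviero, Reliable optimal controls for SEIR models in epidemiology, arXiv:2307.05415.

\bibitem{FLM} K. R. Fister, S. Lenhart and J. S. McNally, Optimizing chemotherapy in an HIV model, \emph{Electron. J. Differential Equations}, \textbf{1998} (1998), No.~32.

\bibitem{Freddi} L. Freddi, Optimal control of the transmission rate in compartmental epidemics, \emph{Math. Control Relat. Fields}, \textbf{12} (2022), 201--223. Numbering as in arXiv:2007.00318.

\bibitem{GS} H. Gaff and E. Schaefer, Optimal control applied to vaccination and treatment strategies for various epidemiological models, \emph{Math. Biosci. Eng.}, \textbf{6} (2009), 469--492.

\bibitem{Karp} R. M. Karp, Reducibility among combinatorial problems, in \emph{Complexity of Computer Computations}, Plenum, New York, 1972, 85--103.

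\bibitem{KCG} P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, \emph{Theoret. Comput. Sci.}, \textbf{132} (1994), 113--128.

\bibitem{MRRST} J. P. Mateus, P. Rebelo, S. Rosa, C. M. Silva and D. F. M. Torres, Optimal control of non-autonomous SEIRS models with vaccination and treatment, \emph{Discrete Contin. Dyn. Syst. Ser. S}, \textbf{11} (2018), no.~6, doi:10.3934/dcdss.2018067. arXiv:1706.06843.

\bibitem{Moore} C. Moore, Unpredictability and undecidability in dynamical systems, \emph{Phys. Rev. Lett.}, \textbf{64} (1990), 2354--2357.

\bibitem{PS} D. Perrucci and J. Sabia, Real roots of univariate polynomials and straight line programs, \emph{J. Discrete Algorithms}, \textbf{5} (2007), 471--478.

\bibitem{Plaisted} D. A. Plaisted, New NP-hard and NP-complete polynomial and integer divisibility problems, \emph{Theoret. Comput. Sci.}, \textbf{31} (1984), 125--138.

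\bibitem{Sahni} S. Sahni, Computationally related problems, \emph{SIAM J. Comput.}, \textbf{3} (1974), 262--279.

\bibitem{SOGY} T. Shinbrot, E. Ott, C. Grebogi and J. A. Yorke, Using chaos to direct trajectories to targets, \emph{Phys. Rev. Lett.}, \textbf{65} (1990), 3215--3218.

\bibitem{Turaev} D. Turaev, Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps, \emph{Nonlinearity}, \textbf{16} (2003), 123--135.

\bibitem{VM} P. Van Mieghem et al., Decreasing the spectral radius of a graph by link removals, \emph{Phys. Rev. E}, \textbf{84} (2011), 016101.

\end{thebibliography}

\end{document}
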